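\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[How many equations does an alternating iteration need?]
{How Many Equations Does an Alternating Iteration with Proper Regular Splittings Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two proper splittings of a rectangular matrix define an alternating
iteration for a least squares problem. We ask whether the two
iteration matrices could also have come from a nonsingular system in
the same $n$ unknowns and, if not, how many equations are needed. For
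proper weak regular splittings of a semi-monotone matrix, weak regular
splittings of a monotone matrix of order $n$ always suffice. The
corresponding statement for regular splittings fails already for
$n=3$. We prove that a pair of iteration matrices of convergent proper
regular splittings can always be produced, by splittings of the same
kind, with at most $n(n+1)/2$ equations, and that for $n\geq 20$ a
non-empty open set of such pairs needs at least $n^2/2-2n^{3/2}$.
Deciding whether a given rational pair arises at all is NP-hard, and
one explicit pair of order $3h-2$ arises from a nonsingular system if
and only if a Hadamard matrix of order $h$ exists. In contrast, a
nonsingular system always suffices if $2n$ auxiliary unknowns are
allowed.
\end{abstract}
\maketitle

\section{Introduction}
Consider the linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
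\end{equation}
of $m$ equations in $n$ unknowns. Its least squares solution of
minimum norm is $A^\dag b$, where $A^\dag$ is the Moore--Penrose
inverse. Berman and Plemmons \cite{bp} showed how to compute this
vector by iteration from a {\it proper splitting} $A=U-V$, that is,
one in which $U$ has the same range and the same null space as $A$.
Two proper splittings $A=U_1-V_1=U_2-V_2$ may be used in turn:
\begin{equation}\label{alt}
x^{j+1/2}=T_1x^{j}+U_1^\dag b,\qquad
x^{j+1}=T_2x^{j+1/2}+U_2^\dag b,
\end{equation}
where $T_i=U_i^\dag V_i$.

For nonsingular $A$ with $A^{-1}\geq 0$, Benzi and Szyld \cite{bs}
proved that \eqref{alt} converges if the splittings are weak regular,
and that
\begin{equation}\label{minb}
\rho(T_2T_1)\leq\min\{\rho(T_1),\rho(T_2)\}
\end{equation}
if they are regular. Mishra \cite{mis} introduced the scheme for
rectangular $A$ and extended both results to the case $A^\dag\geq0$,
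the second one under additional hypotheses. His question about
dropping the hypothesis on row sums has since been answered; see the
remark following Theorem 3.3 of \cite{nsm}. Further convergence and
comparison theorems are given in \cite{gm}, and there are versions for
three splittings and the group inverse \cite{nsm,ss} and for double
splittings \cite{nmm}.

All these works start from the splittings and derive properties of
$T_1$ and $T_2$. They leave aside the question of how much larger the
rectangular theory is than the square one. The matrices $T_1$ and
$T_2$ are of order $n$, however large $m$ may be, and together with
$A^\dag b$ they determine \eqref{alt}. For a single splitting nothing
new can occur: a non-negative matrix $T$ with $\rho(T)<1$ is the
iteration matrix of the obvious regular splitting of $I-T$. {\it Our
aim is to find out whether two splittings of a rectangular matrix can
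give an iteration that no square system gives and, if so, how many
equations such an iteration may need.} Both half steps of \eqref{alt}
are to be reproduced. Since the sign conditions refer to the given
unknowns, we allow no change of variables.

The answer depends on the class of splittings. For proper weak regular
splittings of a semi-monotone matrix, $n$ equations always suffice.
For proper regular splittings of such a matrix, let $\mu(n)$ be the
number of equations needed in the worst case. Our main result, Theorem
\ref{main}, is that
\begin{equation}\label{bounds}
\frac{n^2}{2}-2n^{3/2}\;\leq\;\mu(n)\;\leq\;\frac{n(n+1)}{2},
\end{equation}
and that every integer from $n$ up to the lower bound is the exact
number needed on a non-empty open set of pairs $(T_1,T_2)$.

We know of no earlier work on this question. The closest results
concern non-negative factorizations. A square system corresponds to a
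simplicial cone nested between two given cones, as in Vavasis
\cite{vav}. A rectangular system leads to a non-negative factorization
whose factors have the same rank as their product. Such factorizations
are studied by Yianni and Shahandeh \cite{ys}, who recall a quadratic
upper bound for their size and give an example in which the rank
condition raises the size from four to five. The upper bound in
\eqref{bounds} is the usual Carath\'eodory argument for completely
positive matrices \cite{bsm}. Bomze, Schachinger and Ullrich
\cite{bsu} showed that the largest cp-rank in order $n$ is
$n^2/2-O(n^{3/2})$. Their result does not give our lower bound,
because the iteration matrices do not determine $A^TA$, and the two
cones cannot be chosen freely. Our main task is to construct pairs
$(T_1,T_2)$ which force a long factorization while spending only
$O(\sqrt n)$ unknowns on doing so.

The paper is arranged as follows. Section 2 fixes notation and lists
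the known results that we use. Section 3 describes when a square
system suffices, and gives a $4\times3$ example for which it does not.
Section 4 proves \eqref{bounds} and derives the consequences for
Hadamard matrices and for complexity. Section 5 summarizes the results.

\section{Prerequisites}
All matrices are real. We write $R(A)$, $N(A)$ and $\rho(A)$ for the
range, the null space and the spectral radius. The symbols $\one$ and
$J$ denote a vector and a matrix of ones, and $e_l$ is a coordinate
vector. Their sizes will be clear from the context.

\subsection{Generalized inverses}
The matrices $AA^\dag$ and $A^\dag A$ are the orthogonal projectors
onto $R(A)$ and $R(A^T)$. Moreover $R(A^\dag)=R(A^T)$,
$N(A^\dag)=N(A^T)$ and $A^\dag=(A^TA)^\dag A^T$. If $M$ has full
column rank and $S$ is nonsingular, then $(MS)^\dag=S^{-1}M^\dag$. The
map $A\mapsto A^\dag$ is continuous at matrices of full rank. See
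\cite{big} for these facts.

\subsection{Non-negative matrices}
Inequalities are entrywise. The relation $B\geq0$ allows $B=0$, and
$B>0$ means that every entry is positive. A matrix $A$ is {\it
semi-monotone} if $A^\dag\geq0$, and {\it monotone} if in addition it
is square and nonsingular. If $0\leq S\leq T$, then
$\rho(S)\leq\rho(T)$. If $T\geq0$ and $\rho(T)<1$, then
$(I-T)^{-1}=\sum_{j\geq0}T^j\geq0$ (see \cite{var}).

We use Carath\'eodory's theorem in the following form: a non-negative
combination of vectors in a space of dimension $s$ is a non-negative
combination of at most $s$ of them. The next result is needed only for
Corollary \ref{np}.

\begin{thm}[Pitowsky \cite{pit}]\label{pit}
It is NP-complete to decide whether a given rational symmetric matrix
of order $d$ lies in the convex hull of $\{uu^T:u\in\{0,1\}^d\}$.
\end{thm}

\subsection{Proper splittings}
A proper splitting $A=U-V$ is {\it proper regular} if $U^\dag\geq0$
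and $V\geq0$. It is {\it proper weak regular} if $U^\dag\geq0$ and
$U^\dag V\geq0$. The word ``proper'' is omitted when $A$ is
nonsingular.

\begin{thm}[Theorems 1 and 3, \cite{bp}]\label{bp}
Let $A=U-V$ be a proper splitting and let $T=U^\dag V$. Then $I-T$ is
nonsingular, $A=U(I-T)$ and $A^\dag=(I-T)^{-1}U^\dag$. If the
splitting is proper weak regular, then $A^\dag\geq0$ holds exactly
when $\rho(T)<1$.
\end{thm}

A proper splitting can be recovered from $A$ and its iteration matrix.
The computation is the one used for induced splittings in \cite{bs}
and in Theorem 4.4 of \cite{mis}.

\begin{lem}\label{recover}
Let $A\in\R^{m\times n}$, $P=A^\dag A$, and let $T\in\R^{n\times n}$
satisfy $\rho(T)<1$. Then $A$ has a proper splitting $A=U-V$ with
$U^\dag V=T$ if and only if $PT=T=TP$. In that case
\[
U=A(I-T)^{-1},\qquad V=AT(I-T)^{-1},\qquad U^\dag=(I-T)A^\dag.
\]
\end{lem}

\begin{proof}
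For a proper splitting we have $R(T)\subseteq R(U^\dag)=R(A^T)$ and
$N(A)\subseteq N(V)\subseteq N(T)$. Hence $PT=T=TP$, and the formulas
follow from Theorem \ref{bp}. Conversely, let $PT=T=TP$, and put
$U=A(I-T)^{-1}$ and $Y=(I-T)A^\dag$. Then $UY=AA^\dag$ and $YU=P$ are
symmetric, $UYU=U$ and $YUY=Y$. So $Y=U^\dag$, $R(U)=R(A)$ and
$N(U)=N(A)$. Finally, $U^\dag(U-A)=P-(I-T)P=T$.
\end{proof}

Thus the half steps of \eqref{alt} are the maps
$x\mapsto T_ix+(I-T_i)A^\dag b$. Suppose that $A'$ has proper
splittings with the same iteration matrices and that
$N(A')\subseteq N(A)$. Then the system with matrix $A'$ and right-hand
side $A'A^\dag b$ has the same half steps as \eqref{sys}. We may
therefore disregard right-hand sides.

\section{Realizations \& Square Systems}
We begin by naming the quantity to be studied.

\begin{defn}
A pair $(T_1,T_2)$ of matrices of order $n$ is {\it admissible} if
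$T_i\geq0$ and $\rho(T_i)<1$ for $i=1,2$. A {\it realization} of an
admissible pair is a matrix $A\in\R^{m\times n}$ having proper regular
splittings $A=U_i-V_i$ with $U_i^\dag V_i=T_i$ for $i=1,2$. The least
number of rows of a realization is denoted by $\mu(T_1,T_2)$, and is
$\infty$ if there is none. Finally, $\mu(n)$ is the supremum of
$\mu(T_1,T_2)$ over the realizable pairs of order $n$.
\end{defn}

By Theorem \ref{bp}, the realizable pairs are exactly those given by
two proper regular splittings of a semi-monotone matrix. For an
admissible pair we always write
\[
X_i=T_i(I-T_i)^{-1}=(I-T_i)^{-1}-I\geq0.
\]
By Lemma \ref{recover}, $A$ is a realization if and only if
$A^\dag AT_i=T_i=T_iA^\dag A$ and
\begin{equation}\label{crit}
(I-T_i)A^\dag\geq0,\qquad AX_i\geq0\qquad(i=1,2).
\end{equation}
The two matrices in \eqref{crit} are $U_i^\dag$ and $V_i$. If $A$ has
full column rank, only \eqref{crit} has to be checked. Since
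$U_i^\dag V_j=(I-T_i)X_j$, every realizable pair satisfies
\begin{equation}\label{cross}
(I-T_1)X_2\geq0,\qquad (I-T_2)X_1\geq0.
\end{equation}

Call a pair {\it spanning} if $R(T_1)+R(T_2)=\R^n$. Every realization
of such a pair has full column rank. Hence $\mu(T_1,T_2)\geq n$, with
equality if and only if some monotone matrix realizes the pair.

\begin{lem}\label{inner}
Let $(T_1,T_2)$ be admissible. Suppose that $(I-T_i)x>0$ for some $x$
and both $i$; this holds in particular under \eqref{cross}. Then there
is a nonsingular $G_0\geq0$ with $(I-T_i)G_0\geq0$ for $i=1,2$.
\end{lem}

\begin{proof}
Under \eqref{cross}, the vector $x=(I+X_1+X_2)\one$ satisfies
$(I-T_i)x\geq\one$. In any case $x\geq0$, because $(I-T_1)^{-1}\geq0$.
Take $G_0=x\one^T+\delta I$ with $\delta>0$ small. Its eigenvalues lie
in $\{\delta,\delta+\one^Tx\}$, so it is nonsingular.
\end{proof}

The first theorem shows that the iterations in the convergence theorem
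of Mishra (Theorem 4.2, \cite{mis}) are the same as those in the
theorem of Benzi and Szyld.

\begin{thm}\label{weak}
Let $T_1,T_2$ be the iteration matrices of two proper weak regular
splittings of a semi-monotone matrix $A\in\R^{m\times n}$. Then they
are the iteration matrices of two weak regular splittings of a
monotone matrix of order $n$.
\end{thm}

\begin{proof}
The pair is admissible by Theorem \ref{bp}. Let $z$ be the sum of
those $e_l$ for which $Ae_l=0$, and put $x=A^\dag\one+z$. Since
$T_iz=0$, we have $(I-T_i)x=U_i^\dag\one+z$. Row $l$ of $U_i^\dag$
vanishes exactly when $e_l$ is orthogonal to $R(A^T)$, that is, when
$Ae_l=0$. Therefore $(I-T_i)x>0$. With $G_0$ from Lemma \ref{inner},
the matrix $G_0^{-1}$ has the required splittings by Lemma
\ref{recover}.
\end{proof}

For regular splittings the same is true in two unknowns.

\begin{thm}\label{two}
Every realizable pair of order $n\leq2$ is realized by a monotone
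matrix.
\end{thm}

\begin{proof}
The closed convex cone $\{x:(I-T_1)x\geq0,\ (I-T_2)x\geq0\}$ lies in
$\R^n_+$, and it has interior points by Lemma \ref{inner}. As
$n\leq2$, it equals $G\R^n_+$ for a nonsingular $G\geq0$. By
\eqref{cross} it contains the columns of $X_1$ and $X_2$. So $G^{-1}$
satisfies \eqref{crit}.
\end{proof}

The next example shows that three unknowns may need four equations.
The configuration at its end is the classical one separating rank from
non-negative rank \cite{tho}.

\begin{ex}\label{small}
Let
\[
A=\begin{bmatrix}1&-1&1\\3&-1&-2\\-2&1&1\\0&1&-2\end{bmatrix},\quad
V_1=\begin{bmatrix}0&0&1\\0&2&0\\1&0&1\\1&2&0\end{bmatrix},\quad
V_2=\begin{bmatrix}0&0&4\\0&0&4\\0&0&0\\0&0&0\end{bmatrix},
\]
and $U_i=A+V_i$. The range of each of $A$, $U_1$, $U_2$ is the
orthogonal complement of $(1,-1,-1,1)^T$, and
\[
U_1^\dag=\frac14\begin{bmatrix}1&1&0&0\\0&0&1&1\\1&0&1&0\end{bmatrix},\qquad
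U_2^\dag=\frac1{36}\begin{bmatrix}0&12&0&12\\3&13&21&31\\6&2&6&2\end{bmatrix}.
\]
So both splittings are proper regular. Also
\[
A^\dag=\frac14\begin{bmatrix}8&4&8&4\\11&5&13&7\\6&2&6&2\end{bmatrix},\quad
T_1=\frac14\begin{bmatrix}0&2&1\\2&2&1\\1&0&2\end{bmatrix},\quad
T_2=\frac19\begin{bmatrix}0&0&12\\0&0&16\\0&0&8\end{bmatrix}.
\]
Suppose that a monotone matrix $A'$ realizes this spanning pair, and
put $Y=(I-T_1)(A')^{-1}\geq0$. Since
$e_1^T(I-T_2)=\frac43(1,1,-1)(I-T_1)$, the three columns of $Y$ lie in
the cone $\{z\geq0:z_3\leq z_1+z_2\}$. The section of this cone by the
plane $z_1+z_2=1$ is the unit square in the coordinates $(z_1,z_3)$.

As $A'X_i\geq0$, the cone $Y\R^3_+$ contains the columns of
$YA'X_1=T_1$, and also the last column $(2,0,1)^T$ of
$YA'X_2=(I-T_1)X_2$. These four vectors represent the midpoints of the
sides of the square. They span a quadrilateral of area $1/2$, so a
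triangle containing them has area greater than $1/2$. No such triangle
fits in the unit square. Hence $\mu(T_1,T_2)=4$.
\end{ex}

The obstruction disappears if one adds unknowns which have no
influence on the original ones. In that setting \eqref{cross} is the
only condition.

\begin{thm}\label{dil}
An admissible pair of order $n$ satisfies \eqref{cross} if and only if
some monotone matrix of order $3n$ has two regular splittings with
iteration matrices of the form
\[
\widetilde T_i=\begin{bmatrix}T_i&0\\W_i&0\end{bmatrix}\qquad(i=1,2).
\]
\end{thm}

\begin{proof}
If such splittings exist, the pair $(\widetilde T_1,\widetilde T_2)$
satisfies \eqref{cross}. The leading blocks then give \eqref{cross}
for $(T_1,T_2)$.

Conversely, assume \eqref{cross} and take $G_0$ from Lemma
\ref{inner}. Write $I_{2n}=[E_1\ E_2]$ with $E_i\in\R^{2n\times n}$,
let $J$ be of the same size as $E_i$, and put
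$W_i=J+\epsilon E_i(I-T_i)$ and
\[
G=\begin{bmatrix}X_1&X_2&G_0\\
J+JX_1+\epsilon E_1&J+JX_2+\epsilon E_2&J+JG_0\end{bmatrix}.
\]
The coefficient of $\epsilon^{2n}$ in $\det G$ is $\pm\det G_0\neq0$.
So, for all small $\epsilon>0$, the matrix $G$ is nonsingular and
non-negative, and the pair $(\widetilde T_1,\widetilde T_2)$ is
admissible. The first block row of $(I-\widetilde T_i)G$ is
$(I-T_i)[X_1\ X_2\ G_0]\geq0$. The second is $[J\ J\ J]+O(\epsilon)$,
which is positive for small $\epsilon$. Furthermore,
\[
\widetilde X_i=\begin{bmatrix}X_i&0\\W_i(I+X_i)&0\end{bmatrix}
=\begin{bmatrix}X_i&0\\J+JX_i+\epsilon E_i&0\end{bmatrix}.
\]
Every non-zero column of this matrix is a column of $G$, so
$G^{-1}\widetilde X_i\geq0$. Thus $G^{-1}$ satisfies \eqref{crit}.
\end{proof}

A product of the matrices $\widetilde T_i$ has the same non-zero
eigenvalues as the corresponding product of the $T_i$. Consequently,
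every inequality between spectral radii of such products which holds
for all pairs of regular splittings of monotone matrices also holds
for proper regular splittings of semi-monotone matrices. In
particular, \eqref{minb} carries over with no additional hypothesis.

\section{The Number of Equations}
We now keep the unknowns fixed and count equations. The upper bound is
obtained by selecting and rescaling rows.

\begin{thm}\label{upper}
Let $A$ be a realization of $(T_1,T_2)$ of rank $r\geq1$. Then the
pair has a realization consisting of positive multiples of at most
$r(r+1)/2$ rows of $A$.
\end{thm}

\begin{proof}
Let $a_j^T$ be the rows of $A$, so that $A^TA=\sum_ja_ja_j^T$. The
summands are symmetric matrices with range in $R(A^T)$, and such
matrices form a space of dimension $r(r+1)/2$. By Carath\'eodory's
theorem there is a matrix $D\geq0$ with at most $r(r+1)/2$ rows, each
having one non-zero entry, such that $A'=DA$ satisfies
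$(A')^TA'=A^TA$. Then $N(A')=N(A)$, so $(A')^\dag A'=A^\dag A$. Also
$(A')^\dag=(A^TA)^\dag A^TD^T=A^\dag D^T$. Hence
$(I-T_i)(A')^\dag=U_i^\dag D^T\geq0$ and $A'X_i=DV_i\geq0$.
\end{proof}

The same computation shows that zero rows may be deleted from a
realization.

For the lower bound we encode a moment problem in a pair of iteration
matrices. Partition $\{1,\dots,d\}$ into $k$ non-empty classes, and
let the rows of $E\in\{0,1\}^{k\times d}$ be their indicator vectors.
Number the coordinates of $\R^{d+1}$ from $0$ to $d$, and put
\[
Z=[\,\one\ \ {-E}\,]\in\R^{k\times(d+1)}.
\]
Let $\mathcal F$ consist of $e_1,\dots,e_d$ and the $k$ columns of
$Z^T$. The vector $e_0$ is a sum of members of $\mathcal F$, so
$\mathcal F$ spans $\R^{d+1}$. Define
\begin{align*}
\mathcal K&=\{u\in\R^{d+1}:f^Tu\geq0\text{ for all }f\in\mathcal F\},\\
\Omega&=\{\xi\in\mathcal K\cap\{0,1\}^{d+1}:\xi_0=1\}.
\end{align*}
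Every $u\in\mathcal K$ satisfies $0\leq u_l\leq u_0$. The members of
$\Omega$ are the $0$--$1$ vectors with $\xi_0=1$ and at most one entry
$1$ in each class.

\begin{defn}
A non-zero symmetric matrix $C$ of order $d+1$ is a {\it table} if
$\rho(C)<1$, $f^TCg\geq0$ for all $f,g\in\mathcal F$, and
$C_{ll}=C_{0l}$ for $1\leq l\leq d$. We denote by $\nu(C)$ the least
number of terms in a representation
\begin{equation}\label{rep}
C=\sum_jw_j\,\xi_j\xi_j^T,\qquad w_j>0,\quad\xi_j\in\Omega,
\end{equation}
and put $\nu(C)=\infty$ if there is no such representation.
\end{defn}

Every non-empty sum \eqref{rep} with spectral radius less than one is
a table. For any table, the matrices $C$, $ZC$, $CZ^T$ and $ZCZ^T$ are
non-negative. Put
\[
\Gamma=C(I-e_0e_0^T),\qquad\Lambda=(I-\Gamma)^{-1},\qquad
Q=\one e_0^T-Z(I-\Gamma).
\]
Here $0\leq\Gamma\leq C$, so $\rho(\Gamma)<1$ and $\Lambda\geq0$. Also
$Q=[\,0\ \ E\,]+Z\Gamma\geq0$. The {\it pair of $C$} is the admissible
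pair
\begin{equation}\label{pair}
T_1=\begin{bmatrix}\frac12I&\one e_0^T&0\\0&\Gamma&CZ^T\\0&0&0\end{bmatrix},\qquad
T_2=\begin{bmatrix}\frac12I&Q&\frac12ZCZ^T\\0&0&\frac12\Lambda CZ^T\\0&0&\frac12I\end{bmatrix}.
\end{equation}
The diagonal blocks have orders $k$, $d+1$ and $k$, so that
\[
n=d+1+2k.
\]
We shall use two properties of this pair. The first is that
\begin{equation}\label{cols}
\begin{bmatrix}0\\Cf\\0\end{bmatrix}\text{ is a column of }T_1
\text{ for every }f\in\mathcal F.
\end{equation}
If $C$ is nonsingular, these columns, the first block column of $T_1$
and the last block column of $T_2$ span $\R^n$, so the pair is
spanning. For the second property, let
\[
L=\begin{bmatrix}I&Z&\frac12ZCZ^T\\0&\Lambda&\frac12\Lambda CZ^T\\0&0&\frac12I\end{bmatrix},\qquad
K=\begin{bmatrix}\frac12I&Q&0\\0&0&0\\0&0&I\end{bmatrix}.
\]
Block multiplication gives $L(I-T_1)=I-T_2$ and $LK=T_2$. Therefore
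\begin{equation}\label{LK}
(I-T_2)(I-T_1)^{-1}=L,\qquad (I-T_1)X_2=L^{-1}T_2=K.
\end{equation}
The only block of $L$ with negative entries is $Z$.

The next lemma is the main step. It does not assume that $G=A^\dag$,
which will allow us to pass to limits. Its last part is the familiar
argument that perfect correlation forces hidden variables to be
deterministic \cite{sz}.

\begin{lem}\label{key}
Let $(T_1,T_2)$ be the pair of a table $C$. Suppose that
$G\in\R^{n\times m}$ and $A\in\R^{m\times n}$ satisfy
\[
(I-T_1)G\geq0,\quad(I-T_2)G\geq0,\quad AX_1\geq0,\quad GAX_1=X_1.
\]
Then $\nu(C)<\infty$. If moreover $G$ has rank $n$, then
$m\geq\nu(C)+2k$.
\end{lem}

\begin{proof}
Put $Y=(I-T_1)G$ and $M=A(I-T_1)^{-1}$. By \eqref{LK}, the hypotheses
become
\[
Y\geq0,\qquad LY\geq0,\qquad MT_1\geq0,\qquad YMT_1=T_1.
\]
Let $y_j$ be column $j$ of $Y$, let $a_j^T$ be the middle block of row
$j$ of $M$, and put $v_j=Ca_j$. By \eqref{cols}, the number
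$v_j^Tf=a_j^TCf$ is an entry of $MT_1$ for every $f\in\mathcal F$.
Hence $v_j\in\mathcal K$, and in particular $v_j\geq0$. Now read the
equation $YMT_1=T_1$ on the columns \eqref{cols}. Since $\mathcal F$
spans $\R^{d+1}$, we obtain
\[
\sum_{j=1}^my_jv_j^T=\begin{bmatrix}0\\C\\0\end{bmatrix}.
\]
Let $S$ be the set of $j$ with $y_j\neq0$ and $v_j\neq0$. All summands
are non-negative, so for $j\in S$ the first and last blocks of $y_j$
vanish. Let $u_j\geq0$ be its middle block. The first block of $Ly_j$
is then $Zu_j$, and therefore $u_j\in\mathcal K$.

For $j\in S$, divide $u_j$ and $v_j$ by their zeroth entries, which
are positive, and call the results $\xi_j$ and $\eta_j$. Their entries
lie in $[0,1]$, and $C=\sum_{j\in S}w_j\xi_j\eta_j^T$ with $w_j>0$.
For $1\leq l\leq d$,
\[
0=C_{l0}+C_{0l}-2C_{ll}
=\sum_{j\in S}w_j\bigl(\xi_{jl}(1-\eta_{jl})+\eta_{jl}(1-\xi_{jl})\bigr).
\]
Every product on the right must vanish, which forces
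$\xi_{jl}=\eta_{jl}\in\{0,1\}$. Thus $\xi_j=\eta_j\in\Omega$, and
$\nu(C)\leq|S|$.

The columns $y_j$ with $j\in S$ lie in a subspace of dimension
$d+1=n-2k$. If $G$ has rank $n$, so does $Y$, and $Y$ has at least
$2k$ further columns.
\end{proof}

The bound of the lemma is attained.

\begin{thm}\label{exact}
The pair $(T_1,T_2)$ of a table $C$ is realizable if and only if
$\nu(C)<\infty$. If $C$ is nonsingular, then
\[
\mu(T_1,T_2)=\nu(C)+2k.
\]
\end{thm}

\begin{proof}
If $A$ is a realization, Lemma \ref{key} applies with $G=A^\dag$. If
$C$ is nonsingular, the pair is spanning and $G$ has rank $n$. This
proves necessity and the inequality $\mu(T_1,T_2)\geq\nu(C)+2k$.

Conversely, take a shortest representation \eqref{rep}, and let $F$
have the columns $\sqrt{w_j}\,\xi_j$, so that $C=FF^T$. Since $\Omega$
spans $\R^{d+1}$, there is a matrix $F'$ whose columns belong to
$\Omega$ and form a basis of a complement of $R(F)$. If $C$ is
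nonsingular, $F'$ has no columns. The matrix $B=[F\ F']$ has full row
rank, $B\geq0$ and $ZB\geq0$. From $N(B)=N(F)\times\{0\}$ we get
$B^\dag B=\diag(F^\dag F,I)$. Hence
\[
B^\dag C=B^\dag B\begin{bmatrix}F^T\\0\end{bmatrix}
=\begin{bmatrix}F^T\\0\end{bmatrix}.
\]
It follows that $B^\dag\Gamma\geq0$ and $B^\dag CZ^T\geq0$.

Put $M=\diag(I_k,B^\dag,I_k)$ and $A=M(I-T_1)$. Then $A$ has full
column rank and $A^\dag=(I-T_1)^{-1}\diag(I,B,I)$. By \eqref{LK},
\begin{align*}
(I-T_1)A^\dag&=\diag(I,B,I)\geq0,&AX_1&=MT_1\geq0,\\
(I-T_2)A^\dag&=L\diag(I,B,I)\geq0,&AX_2&=MK\geq0.
\end{align*}
So $A$ is a realization. It has $\nu(C)+2k$ rows when $C$ is
nonsingular.
\end{proof}

The pair of every table satisfies \eqref{cross}, since
$(I-T_1)X_2=K\geq0$ and $(I-T_2)X_1=LT_1\geq0$. The following example
therefore shows that \eqref{cross} does not suffice for realizability,
whatever the number of equations.

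\begin{ex}\label{none}
Let $d=k=3$ and
$C=\frac18\left[\begin{smallmatrix}2&\one^T\\ \one&I\end{smallmatrix}\right]$.
This is a table. In a representation \eqref{rep}, each $\xi_j$ would
have at most one entry $1$ in the positions $1,2,3$. This would give
$C_{11}+C_{22}+C_{33}\leq C_{00}$, which is false. So the pair of $C$,
of order $10$, has no realization.
\end{ex}

The matrices \eqref{pair} have many zero entries. We show next that
the need for many equations does not depend on them. The second half
of the proof adapts the perturbation by $\epsilon J$ used in Theorem
3.10 of \cite{mis}, so that the splittings remain proper.

\begin{lem}\label{open}
Let $C$ be a nonsingular table with $\nu(C)<\infty$, and let
$m=\nu(C)+2k$. Every neighbourhood of the pair of $C$ in
$\R^{n\times n}\times\R^{n\times n}$ contains a non-empty open set of
admissible pairs on which $\mu$ equals $m$.
\end{lem}

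\begin{proof}
Let $(T_1,T_2)$ be the pair of $C$. We first show that $\mu\geq m$ for
all admissible pairs close to it. Otherwise there is a sequence of
spanning pairs $(T_1^{(s)},T_2^{(s)})\to(T_1,T_2)$ with realizations
$A_s$ that have no zero row and all have the same number $m'<m$ of
rows. The matrix $A_s^\dag\geq0$ has no zero column. Let $D_s$ be the
diagonal matrix of its column sums, and put $G_s=A_s^\dag D_s^{-1}$
and $\widehat A_s=D_sA_s$. Then $G_s$ is column stochastic, and
\[
G_s\widehat A_s=I,\qquad(I-T_i^{(s)})G_s\geq0,\qquad
\widehat A_sX_i^{(s)}\geq0.
\]
Since $\one^T\widehat A_s=\one^TG_s\widehat A_s=\one^T$, the
non-negative matrix $\widehat A_s[X_1^{(s)}\ X_2^{(s)}]$ has the same
column sums as $[X_1^{(s)}\ X_2^{(s)}]$, and so it stays bounded. The
limit $[X_1\ X_2]$ has full row rank. Hence $\widehat A_s$ stays
bounded too. A limit point $(G,\widehat A)$ of $(G_s,\widehat A_s)$
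satisfies $G\widehat A=I$ and all the hypotheses of Lemma \ref{key}.
This gives $m'\geq m$, a contradiction.

Now take a realization $A=U_i-V_i$ of $(T_1,T_2)$ with $m$ rows. It
has full column rank and, by minimality, no zero row. Thus $U_i^\dag$
has neither a zero row nor a zero column. Put
$A'=A-\epsilon AA^\dag J$. For small $\epsilon>0$ the matrices $A'$
and $A'+V_i=U_i(I-\epsilon U_i^\dag J)$ have full column rank and
range $R(A)$, and
\[
(A'+V_i)^\dag=(I-\epsilon U_i^\dag J)^{-1}U_i^\dag
\geq\epsilon\,U_i^\dag JU_i^\dag>0.
\]
The non-negative matrix $[V_1\ V_2]=A[X_1\ X_2]$ has no zero row, so
the vector $y=(V_1+V_2)\one\in R(A)$ is positive. Put
$V_i'=V_i+\delta y\one^T$ and $U_i'=A'+V_i'$, where $\delta>0$ is
small and is chosen after $\epsilon$. Then $A'=U_i'-V_i'$ are proper
splittings with $(U_i')^\dag>0$ and $V_i'>0$. Their iteration matrices
$T_i'$ are positive and as close to $T_i$ as we wish. The matrix $A'$
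satisfies \eqref{crit} strictly for $(T_1',T_2')$. It therefore
realizes every pair in a neighbourhood of $(T_1',T_2')$, and
$\mu\leq m$ there.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
For every $n\geq1$,
\[
\frac{n^2}{2}-2n^{3/2}\leq\mu(n)\leq\frac{n(n+1)}{2}.
\]
For every integer $m$ with $n\leq m\leq\lceil n^2/2-2n^{3/2}\rceil$,
the admissible pairs of order $n$ with $\mu(T_1,T_2)=m$ contain a
non-empty open subset of $\R^{n\times n}\times\R^{n\times n}$. This
range of $m$ is non-empty for $n\geq20$.
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{upper}. The last sentence
holds because $n/2-2\sqrt n\geq1$ for $n\geq20$. For $n<16$ the lower
bound is negative and there is nothing more to prove. So let
$n\geq16$, and put $k=\lceil\sqrt n/2\rceil$ and $d=n-2k-1$. Then
$k\leq\sqrt n$, and $d\geq k$ because
$3k+1\leq\frac32\sqrt n+4\leq n$.

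Choose classes whose sizes $p_1,\dots,p_k$ differ by at most one, and
let $t$ be the number of unordered pairs $\{l,l'\}$ with $l$ and $l'$
in different classes. Since $\sum_ip_i^2\leq d^2/k+k/4$, we have
$t\geq\frac{d^2}{2}(1-\frac1k)-\frac k8$. Using
$d^2\geq n^2-2n(2k+1)$, we get
\[
n+t\geq\frac{n^2}{2}-\frac{n^2}{2k}-2n(k-1)+\frac nk-\frac k8
\geq\frac{n^2}{2}-2n^{3/2}.
\]
By Lemma \ref{open}, it is enough to find, for every integer $s$ with
$0\leq s\leq t$, a nonsingular table with $\nu(C)=d+1+s$; for then
$\nu(C)+2k=n+s$.

Let $\Omega_s\subseteq\Omega$ consist of $e_0$, the $d$ vectors
$e_0+e_l$, and $s$ of the $t$ vectors $e_0+e_l+e_{l'}$ with $l,l'$ in
different classes. The matrices $\xi\xi^T$ with $\xi\in\Omega_s$ are
linearly independent. Indeed, in a vanishing combination one may
inspect first the entries $(l,l')$, then the entries $(l,l)$, and
finally the entry $(0,0)$. Their combinations with small positive
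coefficients are positive definite tables with $\nu\leq d+1+s$, and
they fill an open subset of a space of dimension $d+1+s$. Since
$\Omega$ is finite, the tables with $\nu\leq d+s$ lie in finitely many
subspaces of dimension at most $d+s$. These cannot cover that open
set, so one of the combinations has $\nu(C)=d+1+s$.
\end{proof}

Theorem \ref{exact} has two further consequences. The first shows that
a rule for deciding which rectangular iterations are square would also
decide the existence of Hadamard matrices, that is, of $\pm1$ matrices
$H$ of order $h$ with $H^TH=hI$. It uses the known relation between
these matrices and pairwise independent events \cite{lan}.

\begin{cor}\label{had}
Let $h\geq2$, $d=k=h-1$ and
\[
C=\frac1{4h}\begin{bmatrix}4&2\one^T\\2\one&I+J\end{bmatrix}.
\]
The pair of $C$, of order $3h-2$, is realizable. It is realized by a
monotone matrix if and only if a Hadamard matrix of order $h$ exists.
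\end{cor}

\begin{proof}
The matrix $hC$ is the average of $\xi\xi^T$ over
$\Omega=\{1\}\times\{0,1\}^{d}$, and $C$ has trace $(h+1)/(2h)<1$. So
$C$ is a table with $\nu(C)<\infty$. The nonsingular map
$\Phi u=(u_0,2u_1-u_0,\dots,2u_d-u_0)^T$ takes $\Omega$ onto the set
of $\pm1$ vectors with zeroth entry $1$, and $\Phi C\Phi^T=I/h$. In
particular, $C$ is nonsingular.

By Theorem \ref{exact}, a monotone realization exists if and only if
$\nu(C)=h$. This means that $HWH^T=I/h$ for a diagonal matrix $W$ with
positive diagonal and a $\pm1$ matrix $H$ of order $h$ whose top row
is $\one^T$. In that case $H^TH=W^{-1}/h$ is diagonal, so $H$ is a
Hadamard matrix. Conversely, given a Hadamard matrix, change the signs
of its columns to make the top row $\one^T$, and take $W=I/h^2$.
\end{proof}

The second consequence should be compared with Theorem \ref{dil},
whose criterion can be checked in polynomial time.

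\begin{cor}\label{np}
It is NP-hard to decide whether an admissible pair of rational
matrices is realizable, even for pairs that satisfy \eqref{cross}.
\end{cor}

\begin{proof}
Let $\Sigma$ be a rational symmetric matrix of order $d$, and let
$\sigma$ be the vector of its diagonal entries. Take $k=d$ and
$C=\gamma\left[\begin{smallmatrix}1&\sigma^T\\ \sigma&\Sigma\end{smallmatrix}\right]$,
where $1/\gamma$ is one more than the sum of the absolute values of
the entries of the bordered matrix. Then $\rho(C)<1$. The matrix
$\Sigma$ lies in the convex hull in Theorem \ref{pit} if and only if
$C$ is a table with $\nu(C)<\infty$. If $C$ is not a table, output the
pair of Example \ref{none}. Otherwise output the pair of $C$. This
takes polynomial time, and Theorems \ref{exact} and \ref{pit} complete
the proof.
\end{proof}

We end the section with a question that our bounds leave open.

\begin{center}
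{\it What is the order of growth of $n(n+1)/2-\mu(n)$?}
\end{center}

\section{Conclusions}
We have compared the alternating iterations of Mishra \cite{mis} for
semi-monotone matrices with those of Benzi and Szyld \cite{bs} for
monotone matrices. The findings are as follows.

\begin{itemize}
\item For weak regular splittings, the two settings give the same
pairs of iteration matrices (Theorem \ref{weak}).

\item For regular splittings they give the same pairs when $n\leq2$,
but not when $n=3$ (Theorem \ref{two} and Example \ref{small}). In the
worst case, $n^2/2-O(n^{3/2})$ equations are needed, and no more than
$n(n+1)/2$ (Theorem \ref{main}).

\item With $2n$ auxiliary unknowns, a square system is always enough,
and the two inequalities \eqref{cross} characterize the admissible
pairs that occur (Theorem \ref{dil}). Without auxiliary unknowns,
recognizing the realizable pairs is NP-hard (Corollary \ref{np}).
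\end{itemize}

Our lower bounds concern the given unknowns. We do not know how many
equations are needed if $T_1$ and $T_2$ may first be replaced by
$S^{-1}T_1S$ and $S^{-1}T_2S$ for a nonsingular $S$.

\end{document}
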